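\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{Learning to Detect an Odd Markov Arm\\ on a General State Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Odd arm identification is studied in a bandit whose arms are rested Markov chains with unknown transition kernels. For finite state spaces, Karthik and Sundaresan showed that error probability $\epsilon$ costs asymptotically $\log(1/\epsilon)/D^*$ observations. We remove the finiteness assumption. For positive Harris chains on any standard Borel space, we determine the optimal constant and give one policy that attains it. On a countable space, the finite-state formula remains valid for all irreducible positive recurrent chains, with no assumption on mixing or entropy. On an uncountable space, it fails in general. The correct constant is a Jensen--Shannon divergence between the laws of entire excursions, summed over the points charged by both stationary distributions. If there is no such point, detection in logarithmic time is impossible. We also prove a strong converse, show that the limit may be approached arbitrarily slowly, and find the optimal constant when a modulus of continuity of the kernels is known.
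\end{abstract}

\section{Introduction}
We consider $K\ge3$ independent Markov chains, called arms, on a common state space $\cS$. One arm, the odd arm, moves according to a kernel $P_1$, and the others according to a different kernel $P_2$. The arms are rested: an arm moves only when it is selected, and its new state is then revealed. A learner who knows neither kernel selects arms one after another, and must name the odd arm with error probability at most $\epsilon$. We ask how many selections are needed as $\epsilon\downarrow0$ when $\cS$ may be infinite.

\subsection{Prior Works That Deal With Markov Arms}
Karthik and Sundaresan \cite{KS} solved this problem for irreducible aperiodic chains on a finite set. Let $\mu_1,\mu_2$ be the stationary distributions, let $\theta=(K-2)/(K-1)$, and write $D(P_k\|P|\mu_k)=\int D(P_k(x,\cdot)\|P(x,\cdot))\,\mu_k(dx)$. They showed that the least expected stopping time is asymptotically $\log(1/\epsilon)/D^\circ$, where
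\begin{equation}\label{eq:classical}
D^\circ=\max_{0\le\lambda\le1}\ \inf_{P}\big\{\lambda D(P_1\|P|\mu_1)+\theta(1-\lambda)D(P_2\|P|\mu_2)\big\}
\end{equation}
and $P$ ranges over all kernels. Their policy approaches this constant as an exploration parameter tends to zero.

The same authors later treated restless arms selected with a trembling hand \cite{KS2,KS3}. Best arm identification was studied by Moulos \cite{Moulos} for rested arms and by Karthik et al.\ \cite{KTMT} for restless arms. Sethi et al.\ \cite{Sethi} recently gave a non-asymptotic lower bound and an asymptotically optimal sequential test for composite hypotheses about a single chain. The state space is finite in all of these works.

\subsection{Prior Works on Identification With Independent Observations}
Odd arm identification belongs to Chernoff's theory of sequential design \cite{Chernoff}. It was solved for Poisson arms in \cite{VS} and for exponential families in \cite{Prabhu}; see also \cite{GK,Deshmukh}. Jensen--Shannon statistics go back to Gutman's work on classification \cite{Gutman}, and related statistics are used in universal outlier testing \cite{LNV}.

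The closest work on infinite alphabets is that of Degenne and Serr\'e \cite{DS}, who build on a growth rate introduced by Ram and Ramdas. For independent and identically distributed (iid) arms, they show that the optimal constant is a limit of max--min values, that it can be smaller than the classical relative entropy constant, and that one algorithm attains it throughout any dominated model. We find a gap of the same kind for Markov arms, and we compute the optimal constant explicitly. Some restriction on the dependence is to be expected, since Ryabko \cite{Ryabko} showed that one cannot consistently decide whether two stationary ergodic processes have the same law.

\subsection{Our Motivation to Study General State Spaces}
Queue lengths take countably many values. Waiting times take a continuum of values, as do the positions of the drifting dots in the visual search experiment that motivates \cite{KS}. Quantising such a chain destroys the Markov property, so the finite-state theorem cannot be applied to a quantised version. The policy of \cite{KS} does not extend either, because its statistic fits a full transition matrix. Formula \eqref{eq:classical} makes sense on every state space, and it is natural to ask whether it is still the answer.

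\subsection{Contributions}
\begin{enumerate}
\item We determine the optimal constant $D^*$ for positive Harris chains on any standard Borel space (Theorem \ref{thm:main}). The result contains the theorem of \cite{KS}. The lower bound is a strong converse, and the policy has no tuning parameter.
\item We show that $D^*=D^\circ$ for all irreducible positive recurrent chains on a countable space (Corollary \ref{cor}). The chains may be periodic, and their entropy rates and the variances of their return times may be infinite.
\item We show that on an uncountable space one can have $0<D^*<D^\circ$. If the initial law and the transition laws have no atoms, a valid policy almost never stops. On countable spaces, the error term $o(\log(1/\epsilon))$ cannot be improved (Proposition \ref{prop:slow}).
\item We find the optimal constant when the learner knows a modulus of continuity of the kernels (Theorem \ref{thm:smooth}). This covers drifting dots on a torus.
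\end{enumerate}

Several of our tools are borrowed. Hiding information in a continuous conditioning variable underlies the hardness theorem of Shah and Peters \cite{SP}, and we use a resampling device like that of Barber \cite{Barber}. Cutting a chain into regeneration blocks is standard in statistics; see \cite{BC}. Choosing a design from a short pilot sample goes back to Kiefer and Sacks \cite{KiS}.

\subsection{Organisation}
Section \ref{sec:not} describes the model. Sections \ref{sec:lb} and \ref{sec:ach} give the lower bound and the policy, and Section \ref{sec:main} combines them. Section \ref{sec:ex} contains examples. The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:sum} concludes.

\section{Notations and Preliminaries}\label{sec:not}
Throughout, $\cS$ is a standard Borel space with at least two points, and
\[
\theta=\frac{K-2}{K-1},\qquad L=\log\frac1\epsilon,\qquad 0<\epsilon<1.
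\]
We write $D(\cdot\|\cdot)$ for relative entropy in nats and $\|\cdot\|$ for the total variation norm (the $\ell^1$ norm in the discrete case). An \emph{atom} of a measure $\mu$ is a point $x$ with $\mu(x):=\mu(\{x\})>0$.

A kernel is \emph{positive Harris} if it has an invariant probability measure $\mu$ and, from every starting point, the chain almost surely (a.s.) visits each set of positive $\mu$-measure infinitely often. Irreducible positive recurrent chains on countable sets are examples. For a positive Harris chain with any initial law, and any real function $Z$ of the path that is integrable under the stationary law,
\begin{equation}\label{eq:erg}
\frac1n\sum_{t=1}^n Z(X_t,X_{t+1},\ldots)\longrightarrow \EE_\mu[Z]\quad\text{a.s.}
\end{equation}
This follows from Birkhoff's theorem, because a shift-invariant event has the same probability, zero or one, under all initial laws \cite[Sec.~17.1]{MT}.

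A \emph{configuration} $C=(h,P_1,P_2,\nu)$ consists of an arm $h$, distinct positive Harris kernels $P_1,P_2$, and an initial law $\nu$. The invariant laws are denoted by $\mu_1,\mu_2$. Under $\PP_C$, the arms $(X^a_t)_{t\ge1}$, $1\le a\le K$, are independent chains with $X^a_1\sim\nu$. Arm $h$ has kernel $P_1$, and the other arms have kernel $P_2$.

At each step, a policy uses its past observations and an independent random seed either to select an arm or to stop and declare an arm $I$. The $t$th selection of arm $a$ reveals $X^a_t$. Let $\tau_a$ be the number of selections of arm $a$, and let $\tau=\tau(\pi)=\sum_a\tau_a$. We put
\[
\Pi(\epsilon)=\{\pi:\ \PP_C(\tau<\infty,\ I\ne h)\le\epsilon\ \text{ for every configuration }C\}.
\]
We do not require the policies in $\Pi(\epsilon)$ to stop. This only strengthens the lower bound.

The set of \emph{shared atoms} of $C$ is the countable set
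\[
A=\{i\in\cS:\ \mu_1(i)>0,\ \mu_2(i)>0\}.
\]
For $i\in A$ and $k=1,2$, start a $P_k$-chain at $X_0=i$, and let $T=\min\{t\ge1:X_t\in A\}$. We denote by $Q_k^i$ the law of the \emph{excursion} $(X_1,\ldots,X_T)$. Our upper bound on expectations uses one condition on the initial law.
\begin{itemize}
\item[(H)] Some point of $A$ has finite mean hitting time from $\nu$ under both $P_1$ and $P_2$.
\end{itemize}
For irreducible positive recurrent chains on a countable set, (H) holds whenever $\nu$ has finite support. Example \ref{ex:H} shows that the condition cannot be dropped.

\section{The Lower Bound}\label{sec:lb}
For a finite measure $\alpha$, let $|\alpha|$ be its mass and $\bar\alpha=\alpha/|\alpha|$. The weighted Jensen--Shannon divergence of two finite measures is
\[
J(\alpha,\beta)=|\alpha|\,D(\bar\alpha\|R)+|\beta|\,D(\bar\beta\|R),\qquad R=\frac{\alpha+\beta}{|\alpha|+|\beta|},
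\]
where terms of zero mass are omitted. For $u,v\ge0$, define
\begin{equation}\label{eq:f}
f(u,v)=\sum_{i\in A}J\big(u\mu_1(i)Q_1^i,\ v\mu_2(i)Q_2^i\big),
\end{equation}
and let
\begin{equation}\label{eq:Dstar}
\Phi(\lambda)=f(\lambda,\theta(1-\lambda)),\qquad D^*=D^*(C)=\max_{0\le\lambda\le1}\Phi(\lambda).
\end{equation}
We use the convention $1/0=\infty$.

\begin{prop}\label{prop:lb}
For every configuration $C$ and every $0<c<1/D^*$,
\begin{equation}\label{eq:strong}
\lim_{\epsilon\downarrow0}\ \sup_{\pi\in\Pi(\epsilon)}\PP_C(\tau\le cL)=0 .
\end{equation}
If $\nu$ and all the laws $P_1(x,\cdot)$ have no atoms, then $\PP_C(\tau<\infty)\le eK\epsilon$ for every $\pi\in\Pi(\epsilon)$.
\end{prop}

To rule out an arm $h'\neq h$, the learner must exclude every single kernel as an explanation of the other $K-1$ arms. Consider a process that picks one of $P_1,P_2$ at each shared atom and follows it for a whole excursion. This process is usually not Markov. However, when the states within the excursion are continuously distributed, their exact values can record which kernel was picked. We use this to approximate the process by mixtures of Markov chains, so that the error guarantee applies to it. A change of measure then gives \eqref{eq:strong}. The details are in Section \ref{sec:pflb}.

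\begin{remark}\label{rem:pos}
We have $D^*>0$ exactly when $Q_1^i\ne Q_2^i$ for some $i\in A$. Equivalently, $A\ne\emptyset$ and the two stationary processes have different laws. Indeed, the excursion laws determine the law of the chain started in $A$, and hence the stationary law by \eqref{eq:erg}. Conversely, they are obtained from the stationary law by conditioning.
\end{remark}

\begin{remark}\label{rem:count}
If $\cS$ is countable and both chains are irreducible, then $A=\cS$ and $Q_k^i=P_k(i,\cdot)$. Minimising \eqref{eq:classical} row by row gives $D^*=D^\circ$. The alternatives used in the proof are then themselves irreducible chains with initial law $\nu$, and they are aperiodic if $P_1$ and $P_2$ are. Thus \eqref{eq:strong} also holds for the policy class of \cite{KS}, even when $\nu$ is known.
\end{remark}

\section{Achievability}\label{sec:ach}
Although a quantised chain is not Markov, its quantised excursions from an exactly repeated state are iid. Our test is built on this fact.

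\subsection{The Penalised GLR Statistic}
Fix successively finer finite partitions of $\cS$, indexed by $r\ge1$, that generate its Borel sets. Let $[x]_r$ be the cell containing $x$ in the $r$th partition. Given $F\subseteq\cS$ and $r$, a chain emits a \emph{symbol} at each time $t$ with $X_t\in F$. If its next visit to $F$ comes $T\le r$ steps later, the symbol is $([X_{t+1}]_r,\ldots,[X_{t+T}]_r)$. Otherwise the symbol is $*$. The symbols lie in a finite alphabet $\mathcal Y_r$ that does not depend on $F$. Let $q_k^{F,r}(\cdot|i)$ be the law under $P_k$ of a symbol emitted at $i\in F$.

Let $\bn=(n_1,\ldots,n_K)$ have positive integer entries with sum $|\bn|$. A \emph{view} for $\bn$ is a triple $(F,s,r)$ with
\[
1\le s\le n_1,\qquad F\subseteq\{X^1_1,\ldots,X^1_s\},\qquad 1\le|F|\le r .
\]
For a given view, let $N_a(i,y)$ count the times $t\le n_a-r$ at which arm $a$ is at $i\in F$ and emits $y$. On arm $1$, which was used to choose $F$, we count only times $t\ge s$. For arms $g\ne g'$, let
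\[
G_{gg'}=\sum_{i\in F}J\Big(N_g(i,\cdot),\ \sum_{a\ne g,g'}N_a(i,\cdot)\Big).
\]
This is a generalised likelihood ratio (GLR) statistic against the hypothesis that all arms other than $g'$ have the same symbol laws. With $\kappa_r=4Kr|\mathcal Y_r|$, define
\begin{equation}\label{eq:M}
M_g(\bn)=\max_{(F,s,r)}\Big\{\min_{g'\ne g}G_{gg'}-\kappa_r\log(|\bn|+2)\Big\}.
\end{equation}
Since $0\le G_{gg'}\le|\bn|\log2$, only finitely many views compete for the maximum. The statistic uses only the first $n_a$ states of each arm $a$.

\subsection{The Policy $\pi^\star(\epsilon)$}
For an arm $g$, $\lambda\in(0,1)$ and $m\ge1$, let $\bn(g,\lambda,m)$ have $g$th entry $\lceil\lambda m\rceil$ and all other entries $\lceil(1-\lambda)m/(K-1)\rceil$. Let
\[
\rho(x)=\inf\{m\ge1:\ \max_gM_g(m,\ldots,m)\ge x\}
\]
be the number of rounds that uniform sampling needs to gather evidence $x$. To \emph{read} $\bn$ means to make the selections still needed for each arm $a$ to have been observed at least $n_a$ times. Ties are broken in a fixed order.

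\medskip\noindent\emph{Policy} $\pi^\star(\epsilon)$: Put $\ell=1+\lceil\sqrt L\rceil$.
\begin{enumerate}
\item Select the arms in turn for $\max\{\ell,\rho(\ell)\}$ rounds. Let $(\hat h,\hat\lambda)$ maximise $M_g(\bn(g,\lambda,\ell))$ over all arms $g$ and all $\lambda\in\{1/\ell,\ldots,(\ell-1)/\ell\}$. Set the deadline $\bar m=\lceil2KL\rho(\ell)/\ell\rceil$.
\item For $m=1,\ldots,\bar m$, read $\bn=\bn(\hat h,\hat\lambda,m)$. If $M_{\hat h}(\bn)\ge L$, stop and declare $\hat h$.
\item For $m=1,2,\ldots$, read $\bn=(m,\ldots,m)$. If $M_g(\bn)\ge L$ for some $g$, stop and declare $g$.
\end{enumerate}
We have no rate at which the pilot in step 1 becomes reliable. The deadline makes such a rate unnecessary, because it limits the cost of a misleading pilot to a multiple of the cost of uniform sampling.

\subsection{Performance of $\pi^\star(\epsilon)$}
\subsubsection{Drift of the Statistic}
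The statistic grows at the rate $\Phi(\lambda)$ or faster when a fraction $\lambda$ of the selections goes to the odd arm.
\begin{prop}\label{prop:drift}
Suppose $D^*(C)>0$. Let $\Lambda\subset(0,1)$ be compact and let $\eta>0$. Then, $\PP_C$-a.s., for all sufficiently large $m$,
\[
M_h(\bn(h,\lambda,m))\ge m(\Phi(\lambda)-\eta)\quad\text{for all }\lambda\in\Lambda .
\]
\end{prop}

\subsubsection{Probability of Error}
The next bound covers all vectors $\bn$ at once, so it applies to any sampling rule.
\begin{prop}\label{prop:err}
For every configuration $C$ and every $x>0$,
\[
\PP_C\big(M_g(\bn)\ge x\text{ for some }\bn\text{ and some }g\ne h\big)\le e^{-x}.
\]
In particular, $\pi^\star(\epsilon)\in\Pi(\epsilon)$.
\end{prop}

\subsubsection{Upper Bound on the Stopping Time}
Propositions \ref{prop:drift} and \ref{prop:err}, together with the lower bound, show that the pilot finds a nearly optimal $\lambda$ and that the deadline is rarely reached.
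\begin{prop}\label{prop:ub}
Suppose $D^*(C)>0$. Then $\pi^\star(\epsilon)$ stops $\PP_C$-a.s., and $\tau(\pi^\star(\epsilon))/L\to1/D^*$ in probability as $\epsilon\downarrow0$. Under (H), the convergence also holds in $L^1$.
\end{prop}

\section{The Main Result}\label{sec:main}
\begin{thrm}\label{thm:main}
Let $\cS$ be a standard Borel space and let $K\ge3$. The policy $\pi^\star(\epsilon)$ belongs to $\Pi(\epsilon)$. For every configuration $C$, with $D^*(C)$ as in \eqref{eq:Dstar}, the following hold as $\epsilon\downarrow0$.
\begin{enumerate}
\item If $D^*(C)>0$, then $\pi^\star(\epsilon)$ stops a.s.\ and $\tau(\pi^\star(\epsilon))/\log(1/\epsilon)\to1/D^*(C)$ in probability. This constant is optimal in the sense of \eqref{eq:strong}. If (H) also holds, then
\begin{equation}\label{eq:main}
\lim_{\epsilon\downarrow0}\ \inf_{\pi\in\Pi(\epsilon)}\frac{\EE_C[\tau(\pi)]}{\log(1/\epsilon)}
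=\lim_{\epsilon\downarrow0}\frac{\EE_C[\tau(\pi^\star(\epsilon))]}{\log(1/\epsilon)}=\frac1{D^*(C)} .
\end{equation}
\item If $D^*(C)=0$, then $\inf_{\pi\in\Pi(\epsilon)}\EE_C[\tau(\pi)]/\log(1/\epsilon)\to\infty$.
\end{enumerate}
\end{thrm}
\begin{IEEEproof}
Since $\EE_C[\tau]\ge cL\,\PP_C(\tau>cL)$, Proposition \ref{prop:lb} gives both lower bounds on letting $c\uparrow1/D^*$. The other assertions are Propositions \ref{prop:err} and \ref{prop:ub}.
\end{IEEEproof}

Remarks \ref{rem:pos} and \ref{rem:count} give the following special case. For finite $\cS$, it recovers the constant of \cite[Theorem 1]{KS}.

\begin{cor}\label{cor}
Let $\cS$ be countable, and let $P_1\ne P_2$ be irreducible and positive recurrent. If $\nu$ has finite support, or more generally if (H) holds, then \eqref{eq:main} holds with $D^*(C)=D^\circ>0$.
\end{cor}

Chains with transition densities on $\mathbb R^d$ fall under the second case of the theorem. Quantitative knowledge of their smoothness changes the answer. Let $\cS$ be Polish with metric $d$, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. Let $\mathscr P_\omega$ consist of the kernels with
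\[
\|P(x,\cdot)-P(x',\cdot)\|\le\omega(d(x,x'))\quad\text{for all }x,x' .
\]
Define $\Pi_\omega(\epsilon)$ by imposing the error bound only on configurations with $P_1,P_2\in\mathscr P_\omega$. Define $D^*_\omega$ by \eqref{eq:classical} with the infimum restricted to $\mathscr P_\omega$, so that $D^*_\omega\ge D^\circ$.

\begin{thrm}\label{thm:smooth}
There are policies $\pi^\star_\omega(\epsilon)\in\Pi_\omega(\epsilon)$ with the following properties for every configuration with $P_1,P_2\in\mathscr P_\omega$ and $D^*_\omega>0$. They stop a.s., and $\tau(\pi^\star_\omega(\epsilon))/L\to1/D^*_\omega$ in probability. The convergence holds in $L^1$ if $P_1$ and $P_2$ are uniformly ergodic. Moreover, \eqref{eq:strong} holds for $\Pi_\omega(\epsilon)$ and every $0<c<1/D^*_\omega$.
\end{thrm}

For instance, standard Brownian motions on a torus with unknown constant drifts, observed at unit times, are uniformly ergodic and share a linear modulus $\omega$.

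\section{Examples}\label{sec:ex}
\begin{example}[Queues]
Let $X_{t+1}=\max\{X_t+W_t,0\}$, where the $W_t$ are iid with an unknown density of negative mean, and let $\nu=\delta_0$. These are the waiting times in a stable single-server queue. Here $A=\{0\}$ and (H) holds. The sum \eqref{eq:f} has one term, which compares the laws of the waiting times over a busy period.
\end{example}

\begin{example}[Failure of the finite-state formula]\label{ex:gap}
Let $\cS=\{o,x_1,x_2,y_1,y_2\}\cup Z$, let $\xi$ be a law on $Z$, and let $\nu=\delta_o$. Both kernels move from $x_1$ or $x_2$ to a point drawn from $\xi$, and from $y_1$ or $y_2$ to $o$. The kernel $P_k$ sends $o$ to $x_k$ and every point of $Z$ to $y_k$. A $P_k$-chain thus repeats the cycle $o\to x_k\to Z\to y_k\to o$. Put
\[
\psi(u,v)=(u+v)\log(u+v)-u\log u-v\log v,\qquad \Psi=\max_{0\le\lambda\le1}\psi(\lambda,\theta(1-\lambda)).
\]
Mutually singular measures satisfy $J(\alpha,\beta)=\psi(|\alpha|,|\beta|)$. Hence, if the atoms of $\xi$ have total mass $p$,
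\[
D^*=\frac{1+p}{4}\,\Psi,\qquad D^\circ=\frac12\,\Psi .
\]
When $\xi$ is uniform on $[0,1]$, the learner needs twice as many observations as \eqref{eq:classical} predicts.
\end{example}

A discrete law $\xi$ with very small atoms behaves like a continuous one for a long time. This leads to the next result, which shows that Theorem \ref{thm:main} admits no general remainder estimate.

\begin{prop}\label{prop:slow}
For every function $\gamma(L)=o(L)$, there are a configuration $C$ on a countable space, satisfying (H) and $D^*>0$, and a sequence $L_j\to\infty$ such that
\[
\inf_{\pi\in\Pi(e^{-L_j})}\EE_C[\tau(\pi)]\ge\frac{L_j}{D^*}+\gamma(L_j)\quad\text{for all }j.
\]
\end{prop}

\begin{example}[The role of (H)]\label{ex:H}
On $\{0,1,\ldots\}$, let both kernels send each $x\ge1$ to $x-1$, and let them jump from $0$ according to different geometric laws. Let $\nu([n,\infty))=n^{-1/(2K)}$ for $n\ge1$. The event $E$ that all arms start at $n$ or above has probability $n^{-1/2}$. On $E$, the law of the first $n$ observations does not depend on $h$. Every declaration is wrong for $h=1$ or for $h=2$, so $\PP_C(E,\tau\le n)\le2\epsilon$ for all $\pi\in\Pi(\epsilon)$. Taking $n=\lfloor(4\epsilon)^{-2}\rfloor$ gives $\EE_C[\tau]\ge2\epsilon n\sim1/(8\epsilon)$.
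\end{example}

\section{Proofs of the Main Results}\label{sec:proofs}
We begin with some elementary properties of $J$.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(a)] $J(\alpha,\beta)$ is the minimum of $|\alpha|D(\bar\alpha\|R')+|\beta|D(\bar\beta\|R')$ over probability measures $R'$. Also, $J(\alpha,\beta)\le\psi(|\alpha|,|\beta|)\le(|\alpha|+|\beta|)\log2$.
\item[(b)] $J(\alpha,\beta)\ge\frac14\min\{|\alpha|,|\beta|\}\,\|\bar\alpha-\bar\beta\|^2$.
\item[(c)] If the measures $\alpha_i,\beta_i,\alpha_i',\beta_i'$ have total mass $m$ over a countable index set, and $\Delta=\sum_i(\|\alpha_i-\alpha_i'\|+\|\beta_i-\beta_i'\|)$, then $\sum_i|J(\alpha_i,\beta_i)-J(\alpha_i',\beta_i')|\le4\sqrt{m\Delta}$.
\item[(d)] If $\alpha$ and $\beta$ are restricted to increasing $\sigma$-fields that generate the whole $\sigma$-field, the resulting values of $J$ converge to $J(\alpha,\beta)$.
\end{enumerate}
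\end{lemma}
\begin{IEEEproof}
The expression minimised in (a) equals $J(\alpha,\beta)+(|\alpha|+|\beta|)D(R\|R')$. If $\alpha,\beta$ have densities $p,q$ with respect to a measure $\sigma$, then
\begin{equation}\label{eq:Jpsi}
J(\alpha,\beta)=\psi(|\alpha|,|\beta|)-\int\psi(p,q)\,d\sigma ,
\end{equation}
which gives the rest of (a). Part (b) follows from Pinsker's inequality and the triangle inequality. Since $0\le\partial_u\psi=\log(1+v/u)\le\sqrt{v/u}$ and $\psi$ is symmetric,
\[
|\psi(u,v)-\psi(u',v')|\le2\sqrt{v|u-u'|}+2\sqrt{u'|v-v'|}.
\]
Applying this and the Cauchy--Schwarz inequality to both terms of \eqref{eq:Jpsi} gives (c). For (d), take $\sigma=\alpha+\beta$. The restricted densities are then bounded martingales converging to $p$ and $q$.
\end{IEEEproof}

By (a) and (c), the function $f$ has the following property.
\begin{itemize}
\item[(F)] $f$ is continuous, homogeneous of degree one, nondecreasing in each argument, and zero on the axes.
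\end{itemize}
In particular, $\Phi(0)=\Phi(1)=0$, and $\Phi>0$ on $(0,1)$ whenever $D^*>0$.

\subsection{Proof of Proposition \ref{prop:lb}}\label{sec:pflb}
Fix $C$. Adjoin a starting point $X_0=\partial$, with $P_1(\partial,\cdot)=P_2(\partial,\cdot)=\nu$. Let $B_k$ be the set of points that are atoms of $\nu P_k^t$ for some $t\ge0$, and put $B=B_1\cap B_2$. This set is countable, and it contains $A$ by Harris recurrence.

Let $w_1,w_2\ge0$ be functions on $B\cup\{\partial\}$ with $w_1+w_2=1$. The \emph{switching process} starts at $\partial$ and carries a hidden label in $\{1,2\}$. Whenever it is at a point $x\in B\cup\{\partial\}$, it draws a fresh label, equal to $k$ with probability $w_k(x)$. Elsewhere it keeps its label. It then moves according to the kernel named by the label. Let $\mathbb W_{h'}$ be the law under which the arms are independent, arm $h'$ is a $P_2$-chain started from $\nu$, and the other arms are switching processes.

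\begin{lemma}\label{lem:mimic}
For every $\pi\in\Pi(\epsilon)$, we have $\mathbb W_{h'}(\tau<\infty,\ I\ne h')\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
It suffices to bound the probability of $E=\{\tau\le n,\ I\ne h'\}$ for fixed $n$. This event depends only on the seed and the first $n$ states of each arm.

\emph{Step 1: The error bound extends to arbitrary kernels.} Let $P_1',P_2'$ be any kernels, possibly equal, and let $\nu'$ be any initial law. For $0<\eta<1$, choose points $z_1,z_2$ such that the two kernels $(1-\eta)P_k'+\eta\delta_{z_k}$ differ. They satisfy Doeblin's condition, so they are positive Harris. Using them in place of $P_1',P_2'$ changes the probability of $E$ by at most $Kn\eta$. Letting $\eta\downarrow0$ shows that $E$ has probability at most $\epsilon$ under $(h',P_1',P_2',\nu')$.

\emph{Step 2: A random kernel.} Since $\cS$ is standard Borel, there are measurable maps $\varphi_k$ such that $\varphi_k(x,U)$ has law $P_k(x,\cdot)$ when $U$ is uniform on $[0,1]$ \cite[Lemma 3.22]{Kal}. Let $\mathbf U=(U_{k,j})$, $k=1,2$, $1\le j\le m$, be iid uniform variables, and put $\varphi_{k,j}=\varphi_k(\cdot,U_{k,j})$. Let $V_k$ be the countable random set of points
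\[
\varphi_{k,j_t}\circ\cdots\circ\varphi_{k,j_1}(x),\qquad x\in B\cup\{\partial\},\quad t\ge1,\quad j_1,\ldots,j_t\text{ distinct}.
\]
Such a point has law $P_k^t(x,\cdot)$, all of whose atoms lie in $B_k$. By Fubini's theorem, two independent random points a.s.\ either differ or coincide at an atom of both their laws. The points of $V_1$ are independent of those of $V_2$. Hence
\begin{equation}\label{eq:disjoint}
V_1\cap V_2\subseteq B\quad\text{a.s.}
\end{equation}
Extend the weights to $\cS\setminus B$ by $w_1=1_{V_1}$ and $w_2=1-w_1$, and define
\[
P^{\mathbf U}(x,\cdot)=\sum_{k=1}^2w_k(x)\,\frac1m\sum_{j=1}^m\delta_{\varphi_{k,j}(x)},\qquad \nu^{\mathbf U}=P^{\mathbf U}(\partial,\cdot).
\]
By Step 1, $E$ has probability at most $\epsilon$ under $(h',P_2,P^{\mathbf U},\nu^{\mathbf U})$ for every $\mathbf U$. The same bound holds after averaging over $\mathbf U$.

\emph{Step 3: The averaged law.} Generate the first $n$ states of all arms as follows. For each move made by $P^{\mathbf U}$ from a point $x$, including the initial moves from $\partial$, draw a label $k$ with probability $w_k(x)$ and an independent uniform index $j\le m$, and go to $\varphi_{k,j}(x)$. At most $Kn$ indices are used, and they are independent of $\mathbf U$. They are all distinct with probability at least $1-(Kn)^2/m$.

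Condition on any list of distinct indices. On an arm $a\ne h'$, once label $k$ is drawn at a point of $B\cup\{\partial\}$, induction and \eqref{eq:disjoint} show that the path stays in $V_k$ and keeps label $k$ until it next enters $B$. Moreover, every move uses its own pair $(U_{1,j},U_{2,j})$, and these pairs are iid. The paths therefore coincide a.s.\ with independent switching processes, and the initial state of arm $h'$ is an independent draw from $\nu$. The conditional law is thus $\mathbb W_{h'}$, so
\[
\big(1-(Kn)^2/m\big)\,\mathbb W_{h'}(E)\le\epsilon .
\]
Let $m\to\infty$.
\end{IEEEproof}

We now choose the weights. Fix $u,v>0$ and $\eta\in(0,1)$, and put $\eta'=-\log(1-\eta)$. For $x\in B$, let
\[
\bar w_1(x)=\frac{u\mu_1(x)}{u\mu_1(x)+v\mu_2(x)},\qquad \bar w_2=1-\bar w_1,\qquad w_k=(1-\eta)\bar w_k+\frac\eta2 .
\]
We take $\bar w_1=1/2$ at $\partial$ and wherever the denominator vanishes. For $i\in A$, let $R^i=\bar w_1(i)Q_1^i+\bar w_2(i)Q_2^i$, and put $I_k=\sum_{i\in A}\mu_k(i)D(Q_k^i\|R^i)$. Then $uI_1+vI_2=f(u,v)$.

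Let $\mathsf P_k^{(n)}$ and $\mathsf W^{(n)}$ be the laws of the first $n$ states of the $P_k$-chain and of the switching process. Note that $\mathsf W^{(n)}\ge(\eta/2)^n\mathsf P_k^{(n)}$.

\begin{lemma}\label{lem:llr}
Almost surely along the $P_k$-chain,
\[
\limsup_{n\to\infty}\frac1n\log\frac{d\mathsf P_k^{(n)}}{d\mathsf W^{(n)}}\le I_k+2\eta' .
\]
\end{lemma}
\begin{IEEEproof}
Cut the path at its visits to $A$. Both processes start afresh at these visits, so the likelihood ratio is a product over the pieces. These are an initial piece, some complete excursions, and possibly an unfinished excursion. If $A=\emptyset$, the initial piece is the whole path.

Consider a complete excursion $\mathbf x$ of length $|\mathbf x|$ from $i\in A$. For $l=1,2$, invariance gives $P_l^t(i,\cdot)\le\mu_l/\mu_l(i)$. Hence, $Q_l^i$-a.s., every point of $B\setminus A$ on $\mathbf x$ is an atom of $\mu_l$ and not of the other invariant law, so $w_l\ge1-\eta$ there. Retaining only the two constant label sequences shows that the excursion law of the switching process is at least $(1-\eta)^{|\mathbf x|}R^i(d\mathbf x)$. The log-likelihood ratio of this piece is therefore at most
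\[
\eta'|\mathbf x|+\log\frac{dQ_k^i}{dR^i}(\mathbf x).
\]

For the other two pieces, retain only the constant label $k$. Together they contribute at most $2\log(2/\eta)+\sum_{t\le n}\chi(X_t)$, where $\chi=-\log w_k$ on $B\setminus A$ and $\chi=0$ elsewhere. The function $\chi$ is bounded, and $\int\chi\,d\mu_k\le\eta'$.

When $X_t=i\in A$, let $Z_t$ be $\log(dQ_k^i/dR^i)$ evaluated at the excursion that follows time $t$. Otherwise let $Z_t=0$. Under the stationary law, $Z_t$ has mean $I_k<\infty$ and its negative part has mean at most $1$. By \eqref{eq:erg}, $n^{-1}\sum_{t\le n}Z_t\to I_k$, and consequently $\max_{t\le n}|Z_t|=o(n)$. The full log-likelihood ratio is at most
\[
\sum_{t\le n}Z_t+\max_{t\le n}|Z_t|+n\eta'+\sum_{t\le n}\chi(X_t)+2\log(2/\eta).
\]
Applying \eqref{eq:erg} to $\chi$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:budget}
Let $t_1,\ldots,t_K>0$, $h'\ne h$, and $b>f(t_h,\sum_{a\ne h,h'}t_a)$. Then
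\[
\lim_{n\to\infty}\ \sup_{\pi\in\Pi(e^{-bn})}\PP_C\big(\tau_a\le t_an\text{ for all }a,\ I=h\big)=0 .
\]
\end{lemma}
\begin{IEEEproof}
Take $u=t_h$ and $v=\sum_{a\ne h,h'}t_a$. Choose $\eta$ and $b'$ with $f(u,v)+2(u+v)\eta'<b'<b$. The event $E$ in the statement depends only on the seed and the first $\lfloor t_an\rfloor$ states of each arm $a$. Let $\Gamma_n$ be the log-likelihood ratio of these states under $\PP_C$ against $\mathbb W_{h'}$. It does not depend on the policy, and arm $h'$ contributes nothing to it. Lemma \ref{lem:llr} gives $\PP_C(\Gamma_n>b'n)\to0$. By Lemma \ref{lem:mimic},
\[
\PP_C(E)\le\PP_C(\Gamma_n>b'n)+e^{b'n}\,\mathbb W_{h'}(E)\le\PP_C(\Gamma_n>b'n)+e^{-(b-b')n},
\]
which tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:lb}]
Put $b=1/c>D^*$ and $n=\lfloor cL\rfloor$, so that $\Pi(\epsilon)\subseteq\Pi(e^{-bn})$. Choose $\delta>0$ with $(1+K\delta)D^*<b$. There are finitely many vectors $t$ whose entries are positive multiples of $\delta$ and whose sum $|t|$ is at most $1+K\delta$. If $\tau\le n$, one of them satisfies $\tau_a\le t_an$ for all $a$.

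For each such $t$, let $h'$ maximise $t_a$ over $a\ne h$. Then $\sum_{a\ne h,h'}t_a\le\theta(|t|-t_h)$, and (F) gives
\[
f\Big(t_h,\sum_{a\ne h,h'}t_a\Big)\le|t|\,\Phi(t_h/|t|)\le|t|D^*<b .
\]
Lemma \ref{lem:budget} and a union bound show that $\PP_C(\tau\le n,I=h)\to0$ uniformly over $\Pi(\epsilon)$. As $\PP_C(\tau\le n,I\ne h)\le\epsilon$, this proves \eqref{eq:strong}.

Under the hypothesis of the last assertion, $B=\emptyset$, so a label is drawn only at $\partial$. Take $w_1(\partial)=1/(K-1)$ and any $h'\ne h$. Then
\[
\mathbb W_{h'}\ge\frac1{K-1}\Big(1-\frac1{K-1}\Big)^{K-2}\PP_C\ge\frac{\PP_C}{e(K-1)} .
\]
Lemma \ref{lem:mimic} gives $\PP_C(\tau<\infty,I=h)\le e(K-1)\epsilon$. Adding the probability of error proves the claim.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:drift}}
Enumerate $A$, and let $F_r$ consist of its first $r$ points, or of all of them if $|A|<r$. Put
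\[
f_r(u,v)=\sum_{i\in F_r}J\big(u\mu_1(i)q_1^{F_r,r}(\cdot|i),\ v\mu_2(i)q_2^{F_r,r}(\cdot|i)\big).
\]
\begin{lemma}\label{lem:approx}
As $r\to\infty$, $f_r\to f$ uniformly on $[0,1]^2$.
\end{lemma}
\begin{IEEEproof}
Fix $i\in A$. The laws $q_k^{A,r}(\cdot|i)$ are the restrictions of $Q_k^i$ to increasing finite $\sigma$-fields that generate the Borel sets of the excursion space. The symbols defined by $A$ and by $F_r$ agree whenever the excursion ends in $F_r$, so $\|q_k^{F_r,r}(\cdot|i)-q_k^{A,r}(\cdot|i)\|\to0$. By Lemma \ref{lem:J}(c) and (d), the $i$th term of $f_r$ converges to the $i$th term of $f$. It is bounded by $(\mu_1(i)+\mu_2(i))\log2$, so $f_r\to f$ pointwise. The $f_r$ are equicontinuous by Lemma \ref{lem:J}(c), so the convergence is uniform.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:drift}]
Choose $r$ with $|f_r-f|<\eta/2$ on $[0,1]^2$. Almost surely, arm $1$ has visited all of $F_r$ by some finite time $s$. For large $m$, the triple $(F_r,s,r)$ is a view for every $\bn(h,\lambda,m)$ with $\lambda\in\Lambda$. By \eqref{eq:erg}, a.s.\ and uniformly over $\Lambda$,
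\[
\frac{N_h(i,y)}m\to\lambda\mu_1(i)q_1^{F_r,r}(y|i),\qquad
\sum_{a\ne h,h'}\frac{N_a(i,y)}m\to\theta(1-\lambda)\mu_2(i)q_2^{F_r,r}(y|i)
\]
for each $h'\ne h$. Lemma \ref{lem:J}(c) gives $G_{hh'}/m\to f_r(\lambda,\theta(1-\lambda))$ uniformly over $\Lambda$. The penalty in \eqref{eq:M} for this view is $O(\log m)$, and the result follows.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:err}}
First fix a finite set $F$ and an integer $r$, and write $q=q_2^{F,r}$. For an array $c=(c(i,y))$ of nonnegative integers with rows $c_i$, let
\[
W(c)=\sum_{i\in F}|c_i|\,D(\bar c_i\|q(\cdot|i)),\qquad m=\sum_{i\in F}|c_i| .
\]
We claim that, for a $P_2$-chain with any initial law,
\begin{equation}\label{eq:types}
\PP(\text{at least $m$ symbols are emitted, and the first $m$ have counts }c)\le e^{-W(c)} .
\end{equation}
If $W(c)=\infty$, the event is null. Otherwise, let $i_j$ and $Y_j$ be the state and the symbol at the $j$th visit to $F$. The earlier symbols are known at that visit, and by the strong Markov property $Y_j$ has conditional law $q(\cdot|i_j)$. Define $\bar c_i=q(\cdot|i)$ for zero rows. Successive conditioning shows that $\prod_{j\le m}\bar c_{i_j}(Y_j)/q(Y_j|i_j)$, taken as zero when there are fewer than $m$ visits, has mean at most one. On the event in \eqref{eq:types}, this product equals $e^{W(c)}$. This proves the claim.

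For any view and any $g\ne h$, Lemma \ref{lem:J}(a) and the convexity of relative entropy give
\begin{equation}\label{eq:GW}
G_{gh}\le\sum_{a\ne h}W(N_a).
\end{equation}
Describe a view by $(r,s,t_1,\ldots,t_r)$, where $t_j\le s$ and $F=\{X^1_{t_1},\ldots,X^1_{t_r}\}$. Let $p(j)=1/((j+1)(j+2))$ for $j\ge0$. To a description together with arrays $(c^a)_{a\ne h}$, assign the weight
\[
z=2^{-r}p(s)\prod_{j=1}^rp(t_j)\prod_{a\ne h}\prod_{i,y}p(c^a(i,y)).
\]
If the view and the arrays arise from $\bn$, every argument of $p$ is at most $|\bn|$. Hence
\[
\log(1/z)\le(3r+2+2Kr|\mathcal Y_r|)\log(|\bn|+2)\le\kappa_r\log(|\bn|+2).
\]
By \eqref{eq:M} and \eqref{eq:GW}, the event in the proposition implies that, for some description, there occur arrays with $\sum_{a\ne h}W(c^a)\ge x+\log(1/z)$.

Fix a description and condition on $X_1^1,\ldots,X_s^1$. Then $F$ is fixed, and the counted parts of the arms $a\ne h$ are independent $P_2$-chains. By \eqref{eq:types}, any given arrays satisfying the last inequality occur with conditional probability at most $ze^{-x}$. Sum over the arrays, take expectations, and sum over the descriptions. Since $\sum_jp(j)=1$, the total is at most $e^{-x}$. \hfill\IEEEQEDclosed

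\subsection{Proof of Proposition \ref{prop:ub}}
We first show that finite mean return times suffice to control uniform sampling.

\begin{lemma}\label{lem:ui}
Suppose that $D^*>0$ and (H) holds. Then $\rho(x)/x$ is uniformly integrable along every sequence $x\to\infty$.
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:approx}, there are $r$ and $i\in F=F_r$ with
\[
\Delta=\|q_1^{F,r}(\cdot|i)-q_2^{F,r}(\cdot|i)\|>0.
\]
Put $c=\Delta^2/16$. Let $s$ be the first time at which arm $1$ is at $i$ and has visited all of $F$. Let $\sigma_0^a<\sigma_1^a<\cdots$ be the visits of arm $a$ to $i$, beginning with $\sigma^1_0=s$ on arm $1$. Put
\[
S_j=r+\sum_a\sigma_j^a,\qquad T_j=S_j-S_{j-1},
\]
and let $\mathbf Y_j$ be the vector of symbols emitted at the times $\sigma_{j-1}^a$.

The return time to any atom of $\mu_k$ has finite mean, and any other atom is visited before the return with positive probability. Thus $\EE[T_1]<\infty$, and (H) and Wald's identity give $\EE[S_0]<\infty$. The pairs $(T_j,\mathbf Y_j)$ are iid and independent of $S_0$.

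Let $\sigma$ be the least positive integer such that, for all $j\ge\sigma$ and all arms, the empirical law of the first $j$ of these symbols is within $\Delta/4$ of their true law. By Hoeffding's inequality, $\PP(\sigma\ge j)$ decays exponentially. By Markov's inequality applied to $S_j$, so does the probability of
\[
E_j=\{\kappa_r\log(KS_j+2)>cj/2\}.
\]
At $\bn=(S_j,\ldots,S_j)$, the view $(F,s,r)$ counts at least $j$ symbols emitted at $i$ on each arm. If $j\ge\sigma$, Lemma \ref{lem:J}(b) gives $G_{hh'}\ge cj$ for every $h'\ne h$. If in addition $E_j$ fails, then $M_h(\bn)\ge cj/2$.

Let $j_0=\lceil2x/c\rceil$, and let $j^*$ be the least $j\ge\max\{j_0,\sigma\}$ for which $E_j$ fails. Then $\rho(x)\le S_{j^*}$. For $j>j_0$,
\[
\{j^*\ge j\}\subseteq\{\sigma\ge j\}\cup E_{j-1}.
\]
The event $E_{j-1}$ is independent of $T_j$. The variable $\sigma$ is a function of the symbols. Since $\mathbf Y_j$ takes finitely many values, $\EE[T_j|\mathbf Y_1,\mathbf Y_2,\ldots]=\EE[T_j|\mathbf Y_j]$ is a.s.\ bounded by a constant $c'$ that does not depend on $j$. Therefore
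\[
\EE[S_{j^*}-S_{j_0}]=\sum_{j>j_0}\EE[T_j1_{\{j^*\ge j\}}]\le c'\sum_{j>j_0}\big(\PP(\sigma\ge j)+\PP(E_{j-1})\big).
\]
The right-hand side is finite and tends to zero as $x\to\infty$. Also, $S_{j_0}/x$ converges in $L^1$ by the law of large numbers. So $\rho(x)/x$ is dominated by variables that converge in $L^1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:ub}]
Since $\bn(h,1/K,Km)=(m,\ldots,m)$ and $\Phi(1/K)>0$, Proposition \ref{prop:drift} shows that a.s.\ $\rho(x)$ is finite for all $x$ and is $O(x)$. Adding the costs of the three steps gives
\begin{equation}\label{eq:crude}
\tau\le K\ell+K\rho(\ell)+(\bar m+K)+K\rho(L).
\end{equation}
Hence the policy stops a.s. Fix $0<\eta<D^*/9$. Below, ``with high probability'' means with probability tending to one as $\epsilon\downarrow0$.

\emph{The pilot.} Put $b=D^*-\eta$ and $\Lambda_0=\{\lambda\in[0,1]:\Phi(\lambda)\le D^*-2\eta\}$. For each $\lambda\in\Lambda_0$, continuity of $f$ provides a vector $t$ that satisfies the hypothesis of Lemma \ref{lem:budget} and has $t_h>\lambda$ and $t_a>(1-\lambda)/(K-1)$ for $a\ne h$. By compactness, finitely many such vectors serve all of $\Lambda_0$, with a uniform margin. Thus, for large $\ell$, each $\bn(h,\lambda,\ell)$ with $\lambda\in\Lambda_0\cap(0,1)$ is bounded entrywise by one of the vectors $t\ell$.

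For each of these $t$, consider the policy that takes $\lfloor t_a\ell\rfloor$ observations from each arm $a$, declares $h$ if $M_h(\bn)\ge b\ell$ for some $\bn\le t\ell$, and otherwise never stops. It belongs to $\Pi(e^{-b\ell})$ by Proposition \ref{prop:err}. By Lemma \ref{lem:budget}, with high probability $M_h(\bn(h,\lambda,\ell))<b\ell$ for all grid points $\lambda\in\Lambda_0$.

By Proposition \ref{prop:err}, with high probability $M_g(\bn)<b\ell$ for all $\bn$ and all $g\ne h$. By Proposition \ref{prop:drift}, with high probability $M_h(\bn(h,\lambda,\ell))>b\ell$ at the grid point nearest to a maximiser of $\Phi$. Hence, with high probability,
\begin{equation}\label{eq:pilot}
\hat h=h\quad\text{and}\quad\Phi(\hat\lambda)>D^*-2\eta .
\end{equation}

\emph{The deadline.} The policy that samples uniformly for $\rho(\ell)$ rounds and declares a maximiser of $M_g$ belongs to $\Pi(e^{-\ell})$. By \eqref{eq:strong}, with high probability $K\rho(\ell)\ge3\ell/(4D^*)$. On this event,
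\[
\bar m\ge\Big\lceil\frac{3L}{2D^*}\Big\rceil\ge m_0:=\Big\lceil\frac L{D^*-3\eta}\Big\rceil .
\]

\emph{Conclusion.} Apply Proposition \ref{prop:drift} to the compact set $\{\Phi\ge D^*-2\eta\}\subset(0,1)$. With \eqref{eq:pilot}, it gives $M_{\hat h}(\bn(\hat h,\hat\lambda,m_0))\ge L$ with high probability. The policy then stops in step 2, and
\[
\tau\le K\ell+K\rho(\ell)+m_0+K .
\]
The first two terms are $O(\sqrt L)$ a.s. Since $\eta$ is arbitrary, this bound and \eqref{eq:strong} show that $\tau/L\to1/D^*$ in probability. Finally, $\bar m/L\le2K\rho(\ell)/\ell+1/L$. Under (H), \eqref{eq:crude} and Lemma \ref{lem:ui} therefore make $\tau/L$ uniformly integrable along every sequence $\epsilon\downarrow0$, which gives convergence in $L^1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:smooth}}
The final arguments for \eqref{eq:strong} and Proposition \ref{prop:ub} used only (F), Lemma \ref{lem:budget}, Propositions \ref{prop:drift} and \ref{prop:err}, and the conclusion of Lemma \ref{lem:ui}. We keep the policy, change the statistic, and verify these five facts for $\Pi_\omega$ and
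\[
f(u,v)=\inf_{P\in\mathscr P_\omega}\{uD(P_1\|P|\mu_1)+vD(P_2\|P|\mu_2)\}.
\]
The construction uses compactness of the null class, as is familiar for iid observations; see \cite{RR}.

\subsubsection{Property (F)}
The function $f$ is concave, homogeneous and nondecreasing. The class $\mathscr P_\omega$ is convex, and the choice $P=(uP_1+vP_2)/(u+v)$ gives $0\le f\le\psi$. Hence $f$ is continuous and vanishes on the axes.

\subsubsection{Lemma \ref{lem:budget}}
With $u,v$ as in its proof, choose $P\in\mathscr P_\omega$ for which the expression in the infimum is less than $b$. Mixing in a small multiple of $P_1+P_2$ preserves this and makes $P_k(x,\cdot)\ll P(x,\cdot)$ for all $x$. Step 1 of Lemma \ref{lem:mimic} stays within $\mathscr P_\omega$, so the error bound applies to $(h',P_2,P,\nu)$. Use this law in place of $\mathbb W_{h'}$. By \eqref{eq:erg}, $\Gamma_n/n\to uD(P_1\|P|\mu_1)+vD(P_2\|P|\mu_2)<b$ a.s., and the proof ends as before.

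\subsubsection{The Statistic and Proposition \ref{prop:err}}
By the Borel isomorphism theorem, $\cS$ carries a second topology that is compact and metrisable and has the same Borel sets. Give $\mathscr P_\omega$ the topology of weak convergence of $P(x,\cdot)$ for each $x$, relative to this second topology. It is compact, by Tychonoff's theorem and the lower semicontinuity of total variation. It is metrisable, since its elements are determined by their values on a countable $d$-dense set.

Let $\phi_1,\phi_2,\ldots$ be uniformly dense among the functions on $\cS^2$ that are continuous in the second topology, and put
\[
\zeta_{j,P}(x,y)=\phi_j(x,y)-\log\int e^{\phi_j(x,z)}P(x,dz).
\]
For fixed $j$, these functions are uniformly bounded and continuous in $P$. Define
\begin{align*}
Z_a(P,n)&=\sup_j\Big\{\sum_{t=1}^{n-1}\zeta_{j,P}(X_t^a,X_{t+1}^a)-j-2\log(n+1)\Big\},\\
M_g(\bn)&=\min_{g'\ne g}\ \inf_{P\in\mathscr P_\omega}\sum_{a\ne g'}Z_a(P,n_a).
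\end{align*}
By compactness, the infimum is the limit as $r\to\infty$ of the infima obtained with $j\le r$, so it is measurable.

For $a\ne h$, the process $\exp\sum_{t<n}\zeta_{j,P_2}(X^a_t,X^a_{t+1})$ is a martingale of mean one. Hence the independent variables $\sup_ne^{Z_a(P_2,n)}$, $a\neq h$, have means at most $\sum_{j,n\ge1}e^{-j}(n+1)^{-2}\le1$. Taking $g'=h$ and $P=P_2$ shows that their product bounds $e^{M_g(\bn)}$ for all $\bn$ and all $g\ne h$. Markov's inequality gives Proposition \ref{prop:err}.

\subsubsection{Proposition \ref{prop:drift}}
Write $\langle\zeta\rangle_k=\iint\zeta(x,y)\,\mu_k(dx)P_k(x,dy)$. The Donsker--Varadhan formula states that, for probability measures on a Polish space, $D(\alpha\|\beta)$ is the supremum of $\int\phi\,d\alpha-\log\int e^\phi d\beta$ over bounded continuous $\phi$ \cite[Lemma 6.2.13]{DZ}. With Jensen's inequality, it gives $\sup_j\langle\zeta_{j,P}\rangle_k\ge D(P_k\|P|\mu_k)$. So for each $(\lambda,P)\in\Lambda\times\mathscr P_\omega$, there are $j_1,j_2$ with
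\[
\lambda\langle\zeta_{j_1,P}\rangle_1+\theta(1-\lambda)\langle\zeta_{j_2,P}\rangle_2>\Phi(\lambda)-\eta/2 .
\]
By dominated convergence, this persists when both functions are replaced by their pointwise infima over a small open neighbourhood of $P$. It then also holds in a neighbourhood of $\lambda$.

A finite subcover of $\Lambda\times\mathscr P_\omega$ leaves finitely many indices $j$ and finitely many bounded functions on $\cS^2$. Suppose that, on each arm, the averages of these functions over the transitions in $\bn(h,\lambda,m)$ are within $\eta/4$ of their stationary means. Then
\begin{equation}\label{eq:good}
M_h(\bn(h,\lambda,m))\ge m(\Phi(\lambda)-3\eta/4)-O(\log m),
\end{equation}
where the remainder is deterministic and uniform over $\Lambda$. Proposition \ref{prop:drift} now follows from \eqref{eq:erg}.

\subsubsection{Uniform Integrability}
For a uniformly ergodic chain, the probability that the average of a bounded function over $m$ steps deviates from its stationary mean by a fixed amount decays exponentially in $m$ \cite{GO}. Apply this to the chains of consecutive pairs, and use \eqref{eq:good} with $\Lambda=\{1/K\}$ and $\eta=\Phi(1/K)/2$. We obtain constants $c_1,c_2>0$ such that $\PP_C(\rho(x)>m)\le c_1e^{-c_2m}$ whenever $x\ge1$ and $m\ge c_1x$. This gives the conclusion of Lemma \ref{lem:ui}. \hfill\IEEEQEDclosed

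\subsection{Proof of Proposition \ref{prop:slow}}
In Example \ref{ex:gap}, let $Z$ be the disjoint union of sets $Z_1,Z_2,\ldots$ of sizes $2m_1,2m_2,\ldots$, and let $\xi$ spread mass $2^{-j}$ uniformly over $Z_j$. Whatever the sizes, $D^*=\Psi/2$. Fix $j$, and put
\[
\delta=2^{-j-3},\qquad n=\lfloor(1+2\delta)L/D^*\rfloor,\qquad m_j=n^3 .
\]
We claim that $\sup_{\pi\in\Pi(e^{-L})}\PP_C(\tau\le n)\to0$ as $L\to\infty$, uniformly in the sizes of the other sets. Granting this, choose $L_j\ge j$, and with it $m_j$, so large that $\gamma(L_j)\le\delta L_j/D^*$ and $\EE_C[\tau]\ge(1+\delta)L_j/D^*$ throughout $\Pi(e^{-L_j})$. Doing so for each $j$ proves the proposition.

Call a transition \emph{exposed} if it leaves $o$ or a point of $Z\setminus Z_j$. On each arm, the exposed transitions have long-run frequency $(1-4\delta)/2$, and the law of their times does not depend on the sizes. By the strong law, with probability tending to one, any initial segments of the arms of total length at most $n$ contain at most $(1-3\delta)n/2$ exposed transitions. With probability at least $1-K^2/n$, no point of $Z_j$ occurs twice among the first $n$ states of the arms. It therefore suffices to bound the probability of the observation records that have these two properties, together with $\tau\le n$ and $I=h$.

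Classify these records by the arm $h'\ne h$ with the most exposed transitions, the number $u$ of exposed transitions on arm $h$, and their total number $v$ on the arms other than $h$ and $h'$. There are at most $K(n+1)^2$ classes. As in the proof of Proposition \ref{prop:lb},
\[
\psi(u,v)\le\Psi(1-3\delta)n/2\le(1-\delta)L .
\]

Fix a class, and split $Z_j$ uniformly at random into two halves. Define a kernel $P'$ as follows. From $x_k$, it draws from $\xi$ with the mass of $Z_j$ moved uniformly onto the $k$th half. It sends the $k$th half to $y_k$. At all other states it equals $(uP_1+vP_2)/(u+v)$, or $P_1$ if $u+v=0$.

Suppose that a record in the class contains $s$ points of $Z_j$ on the arms other than $h'$. With probability at least $((m_j-n)/(2m_j))^s$, the split puts those on arm $h$ in the first half and the rest in the second. For such a split, the likelihood of the record under $(h',P_2,P',\nu)$ is $2^se^{-\psi(u,v)}$ times its likelihood under $C$. The average of this ratio over splits is thus at least
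\[
(1-n^{-2})^ne^{-\psi(u,v)}\ge\tfrac12e^{-(1-\delta)L}\qquad(n\ge2).
\]
Under each of these alternatives, the class has probability at most $e^{-L}$, by Step 1 of Lemma \ref{lem:mimic}. Its probability under $C$ is therefore at most $2e^{-\delta L}$. Since $2K(n+1)^2e^{-\delta L}\to0$, the claim follows. \hfill\IEEEQEDclosed

\section{Summary}\label{sec:sum}
We determined the optimal coefficient of $\log(1/\epsilon)$ for identifying an odd rested arm among positive Harris chains on any standard Borel space. Without further knowledge of the kernels, the learner can compare arms only through their excursions from shared atoms. For irreducible chains on a countable space this loses nothing, and the constant of \cite{KS} remains optimal. On an uncountable space it can lose part or all of the rate, and a known modulus of continuity recovers it. Our policies are designed to minimise the number of observations, and we make no claim that they are computationally efficient. Null recurrent arms and restless arms on infinite state spaces are not covered by these results.

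\end{document}
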